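# Chasing Convex Bodies over Polynomial Horizons, Nearly Optimally in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex body chasing is a basic model of online optimization with switching costs. If the number of requests is unrestricted, its competitive ratio is now known to be $\Theta(d)$ in every $d$-dimensional normed space. Over polynomially many requests the norm matters: the ratio is about $\sqrt d$ in $\ell_2$ and equals $d$ in $\ell_\infty$. For a general norm it has remained unknown, and even for $\ell_1$ the best bounds were $\Omega(\sqrt d)$ and $d$.

We determine this ratio for every norm, up to a factor $O(\log^2 d)$. The answer is the least expected dual norm of a Gaussian whose covariance ellipsoid contains the dual unit ball. Up to logarithms, this is the vector balancing constant of the dual norm. In particular, the ratio is $\widetilde\Theta(\sqrt d)$ for $\ell_1$, for the nuclear norm, and for every subspace of $L_1$. The same characterization holds for chasing convex functions, and for nested requests with no restriction on their number.

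Both bounds come from one optimization problem over Gaussian covariances. Any feasible covariance yields an algorithm, and the optimality conditions yield a hard instance.

## 1 Introduction

Many online learning problems charge the learner for changing its decision. A standard abstraction is *convex body chasing*, introduced by Friedman and Linial [12]. A player starts at $x_0=0$ in a normed space $X=(\mathbb R^d,\|\cdot\|)$. In round $t$ it sees a nonempty closed convex set $K_t$ and must choose $x_t\in K_t$. The player is *$\rho$-competitive* if

$$
\sum_{t=1}^T\|x_t-x_{t-1}\|\le\rho\cdot\mathrm{OPT},\qquad
\mathrm{OPT}:=\min_{y_0=0,\ y_t\in K_t}\ \sum_{t=1}^T\|y_t-y_{t-1}\|. \tag{1.1}
$$

Replacing the sets by convex losses gives *smoothed online convex optimization* [8, 13], which is equivalent up to constants and one extra dimension.

Bubeck, Lee, Li and Sellke [7] proved that a finite ratio is achievable in every dimension. Sellke [17] achieved ratio $d$ in every norm, and Christianson [9] recently proved a matching $\Omega(d)$ lower bound in every norm. However, the hard instances can be extremely long. In Euclidean space, Argue, Gupta, Guruganesh and Tang [2] and Sellke [17] achieve ratio $O(\sqrt{d\log T})$, so a linear ratio takes exponentially many requests to appear. This leaves a natural question:

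$$
\textit{What is the competitive ratio of a given norm when } T \textit{ is polynomial in } d\,\textit{?}
$$

**Beyond the Euclidean norm?** To our knowledge, the only upper bounds available for general requests were $d$ and the Euclidean bound multiplied by the distortion between $X$ and $\ell_2$. These are nearly tight for $\ell_p$ with $p\ge2$. For $\ell_1$, which charges each coordinate separately, they give nothing better than $d$, whereas the lower bound is $\Omega(\sqrt d)$.

More is known for *nested* requests $K_1\supseteq K_2\supseteq\cdots$. Following [1], Bubeck, Klartag, Lee, Li and Sellke [6] determined the nested ratio of every $\ell_p$ space up to logarithms, and the recent preprint [19] removes those logarithms. Martínez-Rubio and Guzmán [14] give horizon-dependent movement bounds for nested sets in $\ell_p$ geometries. Even in the nested case, we know of no earlier characterization for general norms.

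**Contributions.** We answer the question for all norms, up to logarithms. Let $\rho_T(X)$ be the optimal ratio over sequences of at most $T$ requests. Let $\rho_{\rm nest}(X)$ be the optimal ratio over nested sequences of any length. In §3 we define a geometric parameter $\gamma(X)$. In §4 and §5 we prove that for every $X$ and every $T\ge d$,

$$
\frac{\gamma(X)}{\log^{3/2}d}\lesssim\rho_T(X)\lesssim\gamma(X)\sqrt{\log T},
\qquad
\frac{\gamma(X)}{\log^{3/2}d}\lesssim\rho_{\rm nest}(X)\lesssim\gamma(X)\sqrt{\log d}. \tag{1.2}
$$

The algorithms are deterministic. The lower bound allows randomized algorithms and uses only $d$ nested requests. So in every norm, polynomially many arbitrary requests are at most $O(\log^2d)$ times harder than $d$ nested ones.

The table lists some consequences for $d\le T\le\mathrm{poly}(d)$, with logarithmic factors omitted.

| Movement norm | Previous upper bound | Optimal ratio |
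|---|---|---|
| $\ell_1$ | $d$ | $\sqrt d$ |
| $\ell_p$, $1<p<2$ | $d^{1/p}$ | $\sqrt d$ |
| Any subspace of $L_1$ | $d$ in general | $\sqrt d$ |
| Nuclear norm, $d=n^2$ | $d^{3/4}$ | $\sqrt d$ |
| Operator norm, $d=n^2$ | $d^{3/4}$ | $d^{3/4}$ |

In §6 we treat convex losses, bound the ratio by the cotype of $X$, and improve the dependence on $T$ for $\ell_p$ with $p>2$. We leave open the logarithmic gap in (1.2), and we do not address running time.

**Techniques.** Sellke's functional Steiner point [17] averages the gradient of a convex potential uniformly over the dual unit ball. Concentration on the sphere then gives the improved Euclidean bound [2, 6, 17]. We instead average under a Gaussian fitted to the dual ball, and taper its weight to zero at the boundary. The movement is then controlled by the maximum of $T$ scalar Gaussians, whatever the norm. For nested requests we apply the same averaging to a log moment generating function, which leaves only polynomially many requests that matter.

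For the lower bound we differentiate at the best covariance. The derivative describes both a Gaussian target of small norm and a collection of linear measurements whose values on that target are hard to predict. The parameter $\gamma$, and the idea of combining its duality theory with Pisier's $K$-convexity theorem, come from work of Dadush, Nikolov, Talwar and Tomczak-Jaegermann on discrepancy [10].

## 2 Preliminaries

**Notation.** Throughout, $d\ge2$. The unit ball of $X$ is $B$, the dual norm is $\|\cdot\|_*$, and its unit ball is $B_*$. We reserve $|\cdot|$ for the Euclidean norm and $G=(g_1,\dots,g_d)$ for a standard Gaussian vector. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants, and logarithms have base $e$. A randomized algorithm is $\rho$-competitive if (1.1) holds in expectation for each fixed request sequence. Algorithms are assumed measurable.

**Results used without proof.** We rely on three published theorems.

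- *Sellke's theorem* [17, Theorem 1.1]. In every $d$-dimensional normed space there is a deterministic $d$-competitive algorithm for chasing convex bodies.
- *John's theorem* (see [3]). In suitable coordinates, $\|x\|\le|x|\le\sqrt d\,\|x\|$ for all $x$, and $I/d\in\mathrm{conv}\{vv^\top:v\in B_*\}$.
- *Pisier's theorem* [16, Chapter 2]. The $K$-convexity constant of $X$ satisfies $\kappa(X)\lesssim\log d$. This constant has the property that for every square-integrable $y:\mathbb R^d\to X$, the matrix $U=\mathbb E[y(G)G^\top]$ obeys

$$
\big(\mathbb E\|UG\|^2\big)^{1/2}\le\kappa(X)\,\big(\mathbb E\|y(G)\|^2\big)^{1/2}. \tag{2.1}
$$

## 3 Gaussian smoothing constant

Our bounds are stated in terms of the following quantity.

**Definition 3.1** (Gaussian smoothing constant). Call $\Sigma\succ0$ *admissible* if $v^\top\Sigma^{-1}v\le1$ for all $v\in B_*$. Define

$$
\gamma(X):=\min_{\Sigma\text{ admissible}}\ \mathbb E\,\|\Sigma^{1/2}G\|_* .
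$$

Admissibility is equivalent to $\Sigma\succeq vv^\top$ for all $v\in B_*$. The admissible matrices therefore form a closed set. The objective is continuous and coercive on this set, so the minimum is attained.

Neither $\gamma=\gamma(X)$ nor the competitive ratio depends on the choice of coordinates. We say that coordinates are *normalized* if $\Sigma=I$ is a minimizer. In such coordinates,

$$
|v|\le1\ \text{ for all }v\in B_*,\qquad \mathbb E\|G\|_*=\gamma. \tag{3.1}
$$

It follows that $\gamma\ge\mathbb E|G|\ge\sqrt{d/2}\ge1$. John's theorem gives $\gamma\le d$.

### 3.1 Relation to vector balancing

The vector balancing constant $\mathrm{vb}(B_*)$ is the least $r$ such that every finite sequence $v_i\in B_*$ admits signs with $\|\sum_i\pm v_i\|_*\le r$. Up to a constant factor, $\gamma$ is the factorization constant used in [10] to approximate it. That paper and Banaszczyk's theorem [4] give

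$$
\gamma(X)/\log^{5/2}d\lesssim\mathrm{vb}(B_*)\lesssim\gamma(X).
$$

Hence (1.2) identifies the competitive ratio of a norm with the balancing constant of its dual, up to logarithms. For instance, the ratio $\sqrt d$ for $\ell_1$ corresponds to Spencer's theorem for $\ell_\infty$ [18]. A closely related optimization selects the best Gaussian mechanism in differential privacy [15]. Our proofs do not use these connections.

### 3.2 Explicit bounds for standard norms

Let $q$ be the exponent conjugate to $p$. In the examples below, a multiple of the identity suffices.

**Example 3.2** ($\ell_p$ norms). For $p\ge2$, the matrix $I$ is admissible, so $\gamma\le\mathbb E\|G\|_q\le d^{1-1/p}$. For $p\le2$, the matrix $d^{1-2/q}I$ is admissible. Since $\mathbb E\|G\|_q\lesssim d^{1/q}\sqrt{\min(q,\log d)}$, we get $\gamma\lesssim\sqrt{d\min(q,\log d)}$.

**Example 3.3** (Schatten norms). Consider the Schatten-$p$ norm on $n\times n$ matrices. The dual ball has Frobenius radius $n^{\max(0,1/2-1/q)}$. A Gaussian matrix has expected operator norm at most $2\sqrt n$, and hence expected Schatten-$q$ norm at most $2n^{1/2+1/q}$. Thus $\gamma\le2n$ for $p\le2$, and $\gamma\le2n^{3/2-1/p}$ for $p\ge2$.

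### 3.3 Properties of the optimal Gaussian

We work in normalized coordinates and prove two lemmas. The first drives both algorithms, and the second drives the lower bound. Set

$$
\theta:=\frac G{2\gamma},\qquad\chi(\theta):=(1-\|\theta\|_*)_+,\qquad Z:=\mathbb E\chi(\theta)\ge\frac12.
$$

For a bounded convex function $h$ on $B_*$, define its *Gaussian Steiner point* by

$$
s(h):=\frac1Z\,\mathbb E\big[\chi(\theta)\nabla h(\theta)\big]. \tag{3.2}
$$

To see that this is well defined, let $\theta$ be an interior point of $B_*$ at which $h$ is differentiable. For every $v\in B_*$ we have $\theta+\chi(\theta)v\in B_*$. Convexity then gives $\chi(\theta)\|\nabla h(\theta)\|\le\sup h-\inf h$. The same bound shows that $\chi h$, extended by zero, is Lipschitz on $\mathbb R^d$.

**Lemma 3.4** (Movement along a monotone sequence). *Let $h_0\ge h_1\ge\dots\ge h_n$ be bounded convex functions on $B_*$ with $h_0-h_n\le M$. Then*

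$$
\sum_{t=1}^n\|s(h_t)-s(h_{t-1})\|\le9\gamma M\sqrt{\log 2n}.
$$

*Proof.* Let $\Delta_t:=h_{t-1}-h_t\ge0$ on $B_*$, and $\Delta_t:=0$ elsewhere. Choose $v_t\in B_*$ such that $\langle v_t,s(h_{t-1})-s(h_t)\rangle=\|s(h_{t-1})-s(h_t)\|$. Then

$$
\begin{aligned}
Z\,\|s(h_{t-1})-s(h_t)\|
&=\mathbb E\big[\chi\,\partial_{v_t}\Delta_t\big]\\
&=\mathbb E\big[\Delta_t\,\big(2\gamma\langle v_t,G\rangle\chi-\partial_{v_t}\chi\big)\big]\\
&\le\mathbb E\big[\Delta_t\,\big(2\gamma|\langle v_t,G\rangle|+1\big)\big].
\end{aligned}
$$

The second line is Gaussian integration by parts for the Lipschitz function $\chi\Delta_t$. The third uses $0\le\chi\le1$ and $|\partial_{v_t}\chi|\le\|v_t\|_*\le1$.

Since $\sum_t\Delta_t\le M$ pointwise and $Z\ge1/2$, summing over $t$ gives

$$
\sum_{t=1}^n\|s(h_t)-s(h_{t-1})\|\le2M\Big(1+2\gamma\,\mathbb E\max_{t\le n}|\langle v_t,G\rangle|\Big). \tag{3.3}
$$

The vectors $v_t$ do not depend on $G$, and $|v_t|\le1$ by (3.1). So the expected maximum is at most $\sqrt{2\log2n}$. The claim follows because $\gamma\ge1$. ∎

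Next, let $y(G)$ be the gradient of $\|\cdot\|_*$ at $G$. It exists almost surely, and it satisfies $\|y(G)\|=1$ and $\langle y(G),G\rangle=\|G\|_*$.

**Lemma 3.5** (Optimality conditions). *The matrix $U:=\mathbb E[y(G)G^\top]$ equals $\gamma D$ for some $D\in\mathrm{conv}\{vv^\top:v\in B_*\}$ with $\operatorname{tr}D=1$.*

This is a form of the duality used in [10]. We give a direct argument in the style of John's theorem.

*Proof.* Put $F(A):=\mathbb E\|AG\|_*$. For any matrix $H$, dominated convergence gives

$$
F(I+tH)=\gamma+t\langle U,H\rangle+o(t). \tag{3.4}
$$

If $H$ is skew-symmetric, then $F(e^{tH})=\gamma$ by rotation invariance of $G$. Since $F$ is Lipschitz, (3.4) forces $\langle U,H\rangle=0$. Hence $U$ is symmetric. Also, $\operatorname{tr}U=\mathbb E\langle y(G),G\rangle=\gamma$.

Let $\mathcal C:=\{v\in B_*:|v|=1\}$. This compact set is nonempty, since otherwise a smaller multiple of $I$ would be admissible. Suppose that $U/\gamma\notin\mathrm{conv}\{vv^\top:v\in\mathcal C\}$. Then a symmetric matrix $H$ strictly separates $U/\gamma$ from this hull. All the matrices being separated have trace one, so after subtracting a multiple of $I$ from $H$,

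$$
\langle U,H\rangle<0<\min_{v\in\mathcal C}v^\top Hv.
$$

Uniformly over $v\in B_*$,

$$
|(I+tH)^{-1}v|^2=|v|^2-2t\,v^\top Hv+O(t^2).
$$

On a neighborhood of $\mathcal C$, the quantity $v^\top Hv$ is bounded below by a positive constant. On the rest of $B_*$, the quantity $|v|$ is bounded away from one. Thus $(I+tH)^2$ is admissible for small $t>0$. By (3.4) its objective value is less than $\gamma$, a contradiction. ∎

## 4 Arbitrary requests over a bounded horizon

We first treat general request sequences. For the Euclidean norm, the following theorem recovers the bound of [2, 17].

**Theorem 4.1** (Upper bound for arbitrary requests). *For every $X$, there is a deterministic algorithm that is $18\,\gamma(X)\sqrt{\log2T}$-competitive on every sequence of $T$ requests. The algorithm does not need to know $T$.*

For example, the ratio is $O(\sqrt{d\log d\,\log 2T})$ for $\ell_1$ and $O(\sqrt{d\log 2T})$ for the nuclear norm. We prove the theorem in §4.1 and a nearly matching lower bound for every norm in §4.2.

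### 4.1 Proof

We use normalized coordinates. As in [17], the potential is the conjugate of the work function. For $\theta\in B_*$, put $h_0(\theta):=0$ and

$$
h_t(\theta):=\sup\Big\{\langle\theta,y_t\rangle-\sum_{i=1}^t\|y_i-y_{i-1}\|\ :\ y_0=0,\ y_i\in K_i\Big\}.
$$

The algorithm plays $x_t:=s(h_t)$. Note that $s(h_0)=0=x_0$.

First we bound the movement. Each $h_t$ is convex, being a supremum of affine functions. We have $h_t\le h_{t-1}$ because $\langle\theta,y_t-y_{t-1}\rangle\le\|y_t-y_{t-1}\|$. An optimal offline path ends at a point of norm at most $\mathrm{OPT}$, so $h_T\ge-2\,\mathrm{OPT}$. Lemma 3.4 with $M=2\,\mathrm{OPT}$ gives the stated ratio.

Next we check that $x_t\in K_t$. If $\|\theta\|_*<1$, the objective defining $h_t(\theta)$ is at most $-(1-\|\theta\|_*)$ times the length of the path. The sets $K_i$ are closed, so the supremum is attained. The endpoint $y_t\in K_t$ of a maximizing path is a subgradient of $h_t$ at $\theta$. Hence $\nabla h_t(\theta)\in K_t$ for almost every $\theta\in B_*$. By (3.2), $x_t$ is an average of points of the closed convex set $K_t$. ∎

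### 4.2 Tightness

The dependence on $\gamma(X)$ is necessary for each individual norm.

**Theorem 4.2** (Lower bound in every norm). *Suppose that a possibly randomized algorithm is $\rho$-competitive on all nested sequences of $d$ affine subspaces of $X$. Then*

$$
\rho\ge\frac{\gamma(X)}{4\kappa(X)\sqrt{1+\log d}}\gtrsim\frac{\gamma(X)}{\log^{3/2}d}.
$$

The adversary draws a Gaussian target and reveals one linear measurement of it per round. This generalizes the coordinate-by-coordinate construction of [12].

Given a $d\times d$ matrix $U$ and vectors $v_1,\dots,v_d\in B_*$, let $\sigma_k$ be the Euclidean distance from $U^\top v_k$ to $\mathrm{span}\{U^\top v_j:j<k\}$.

**Lemma 4.3** (Revealing a Gaussian target). *For any such $U$ and $v_1,\dots,v_d$, the ratio $\rho$ in Theorem 4.2 satisfies*

$$
\rho\cdot\mathbb E\|UG\|\ge\sqrt{2/\pi}\,\sum_{k=1}^d\sigma_k.
$$

*Proof.* Let $Y:=UG$, and request

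$$
K_k:=\{x:\langle v_j,x\rangle=\langle v_j,Y\rangle\text{ for all }j\le k\}.
$$

These sets are nested and contain $Y$, so $\mathrm{OPT}\le\|Y\|$. Since $v_k\in B_*$ and $x_k\in K_k$,

$$
\|x_k-x_{k-1}\|\ge|\langle v_k,Y\rangle-\langle v_k,x_{k-1}\rangle|.
$$

Condition on the algorithm's internal randomness and on $\langle v_j,Y\rangle$ for $j<k$. This fixes $x_{k-1}$, while $\langle v_k,Y\rangle$ remains Gaussian with standard deviation $\sigma_k$. The expected movement in round $k$ is therefore at least $\sqrt{2/\pi}\,\sigma_k$. Summing over $k$ proves the lemma. ∎

We choose the measurements greedily, as in the Dvoretzky–Rogers lemma [11].

**Lemma 4.4** (Choice of measurements). *Let $D\in\mathrm{conv}\{vv^\top:v\in B_*\}$, and let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $U^\top DU$. There are $v_1,\dots,v_d\in B_*$ such that $\sigma_k^2\ge\sum_{j\ge k}\mu_j$ for every $k$.*

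*Proof.* Suppose $v_1,\dots,v_{k-1}$ have been chosen. Let $P$ be the orthogonal projection onto the complement of $\mathrm{span}\{U^\top v_j:j<k\}$. Choose $v_k\in B_*$ to maximize $|PU^\top v|$. Then

$$
\sigma_k^2=\max_{v\in B_*}\operatorname{tr}(PU^\top vv^\top U)\ge\operatorname{tr}(PU^\top DU)\ge\sum_{j\ge k}\mu_j.
$$

The first inequality holds because a maximum dominates an average. The second holds because $I-P$ is a projection of rank at most $k-1$. ∎

*Proof of Theorem 4.2.* Take $U=\gamma D$ from Lemma 3.5. Since $\|y(G)\|=1$, Pisier's inequality (2.1) gives

$$
\mathbb E\|UG\|\le\big(\mathbb E\|UG\|^2\big)^{1/2}\le\kappa(X). \tag{4.1}
$$

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $D$, which sum to one. Because $U^\top DU=\gamma^2D^3$, Lemma 4.4 provides measurements with $\sigma_k^2\ge\gamma^2\sum_{i\ge k}\lambda_i^3$. Keeping only the terms $\lceil j/2\rceil\le i\le j$ shows that

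$$
\sigma_{\lceil j/2\rceil}^2\ge\gamma^2\,\frac j2\,\lambda_j^3\qquad\text{for all }j\le d.
$$

Each $k$ equals $\lceil j/2\rceil$ for at most two values of $j$. Therefore

$$
\sum_k\sigma_k\ge\frac\gamma{\sqrt8}\sum_j j^{1/2}\lambda_j^{3/2}.
$$

By Hölder's inequality,

$$
1=\sum_j\lambda_j\le\Big(\sum_jj^{1/2}\lambda_j^{3/2}\Big)^{2/3}\Big(\sum_j\frac1j\Big)^{1/3}.
$$

Since $\sum_{j\le d}1/j\le1+\log d$, the last two inequalities give

$$
\sum_{k=1}^d\sigma_k\ge\frac\gamma{\sqrt{8(1+\log d)}}. \tag{4.2}
$$

Substitute (4.1) and (4.2) into Lemma 4.3, and use $2\sqrt\pi\le4$. ∎

## 5 Nested requests over an unbounded horizon

For general requests, some dependence on $T$ is unavoidable whenever $\gamma(X)\ll d$, by [9]. For nested requests we can remove it.

**Theorem 5.1** (Upper bound for nested requests). *For every $X$, there is a deterministic algorithm that is $O(\gamma(X)\sqrt{\log d})$-competitive on nested sequences of any length.*

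The algorithm maintains an anchor point near the current request. We arrange that the anchor changes only $O(d^2\log^2d)$ times at each scale, so that Lemma 3.4 costs a factor of only $\sqrt{\log d}$. Between changes, the requests pass so close to the anchor that a $d$-competitive algorithm serves them cheaply. Counting deep cuts by volume is also central to [1, 6].

### 5.1 Proof

We use normalized coordinates, and assume for now that all requests lie in $B$. Set

$$
\varepsilon:=d^{-4},\qquad\beta:=d\log(2/\varepsilon).
$$

For a nonempty closed convex set $K\subseteq B$, write $K^\varepsilon:=K+\varepsilon B\subseteq2B$. Define

$$
h_K(\theta):=\frac1\beta\log\int_{K^\varepsilon}e^{\beta\langle\theta,y\rangle}\,dy,\qquad a(K):=s(h_K).
$$

For $\theta\in B_*$ and $y\in K^\varepsilon$ we have $|\langle\theta,y\rangle|\le2$. Moreover, the volume of $K^\varepsilon$ lies between $\varepsilon^d\,\mathrm{vol}(B)$ and $2^d\,\mathrm{vol}(B)$. Consequently,

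$$
0\le h_K-h_{K'}\le5\ \text{ on }B_*\qquad\text{whenever }K'\subseteq K. \tag{5.1}
$$

Let $\pi_{K,\theta}$ be the distribution on $K^\varepsilon$ with density proportional to $e^{\beta\langle\theta,y\rangle}$. Its mean is $\nabla h_K(\theta)$. Thus $a(K)$ is the mean of the mixture

$$
\pi_K:=\frac1Z\,\mathbb E[\chi(\theta)\,\pi_{K,\theta}].
$$

In particular, $a(K)\in K^\varepsilon$. The mixture need not be log-concave, but its mean is still a fairly deep point.

**Lemma 5.2** (Depth of the anchor). *Every closed halfspace $H$ containing $a(K)$ satisfies $\pi_K(H)\ge1/(8e^4\beta)$.*

*Proof.* It suffices to treat $H=\{\ell\ge0\}$, where $\ell(y)=\langle u,y-a(K)\rangle$ and $u\ne0$. Let $z$ maximize $\ell$ over $K^\varepsilon$, and put $b:=\ell(z)$. Since $\pi_K$ has a density and $\ell$ has mean zero under it, $b>0$.

Put $\lambda:=1/\beta\le1/d$ and $A:=\{y\in K^\varepsilon:\ell(y)\ge-\lambda b\}$. Then

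$$
0=\int\ell\,d\pi_K\le b\,\pi_K(A)-\lambda b\,(1-\pi_K(A)),
$$

so $\pi_K(A)\ge\lambda/2$.

Now consider the map $y\mapsto(1-\lambda)y+\lambda z$. It has three properties:

- It sends $A$ into $K^\varepsilon\cap H$, because $-(1-\lambda)\lambda b+\lambda b\ge0$.
- Its Jacobian is $(1-\lambda)^d\ge1/4$.
- For $\theta\in B_*$, it changes $\beta\langle\theta,y\rangle$ by at most $\beta\lambda\|z-y\|\le4$.

A change of variables gives $\pi_{K,\theta}(H)\ge\pi_{K,\theta}(A)/(4e^4)$ for every $\theta\in B_*$. Averaging over $\theta$ with weight $\chi/Z$ completes the proof. ∎

*Proof of Theorem 5.1.* The algorithm keeps a reference set $L$ and the anchor $a(L)$. Initially $L=B$, and $a(B)=0$ by symmetry. When a request $K_t$ arrives with $a(L)\notin K_t^\varepsilon$, the algorithm resets $L:=K_t$ and begins a new epoch. It serves the requests of each epoch with a fresh copy of Sellke's algorithm, started at that epoch's anchor.

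First we count the resets. Suppose $L$ is replaced by $L'\subseteq L$. Some closed halfspace $H$ contains $a(L)$ and is disjoint from $(L')^\varepsilon$. Hence

$$
h_L(\theta)-h_{L'}(\theta)=-\frac1\beta\log\pi_{L,\theta}\big((L')^\varepsilon\big)\ge\frac1\beta\,\pi_{L,\theta}(H).
$$

By Lemma 5.2, each reset decreases $\mathbb E[\chi h_L]/Z$ by at least $1/(8e^4\beta^2)$. By (5.1), the total decrease is at most $5$. So the number $n$ of resets satisfies

$$
n\le40e^4\beta^2=O(d^2\log^2d).
$$

Next we bound the movement. By Lemma 3.4 and (5.1), the anchor moves a total distance of $O(\gamma\sqrt{\log d})$.

The last request of an epoch is within distance $\varepsilon$ of the anchor and is contained in all earlier requests. The offline optimum for that epoch is therefore at most $\varepsilon$. Sellke's algorithm moves at most $d\varepsilon$, and returning to the anchor costs at most another $d\varepsilon$. Over all epochs these costs sum to at most $2d\varepsilon(n+1)=O(1)$. By the triangle inequality, requests inside $B$ are served with total movement $O(\gamma\sqrt{\log d})$.

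Finally we remove the assumption $K_t\subseteq B$ by doubling. Let $r_t:=\mathrm{dist}(0,K_t)$. This sequence is nondecreasing, and its last term is $\mathrm{OPT}$. Stay at the origin while $r_t=0$. For each integer $i$, serve the rounds with $2^{i-1}<r_t\le2^i$ by running the algorithm above on the sets $K_t\cap2^iB$, at scale $2^i$. Including a return to the origin, this costs $O(2^i\gamma\sqrt{\log d})$. The scales used sum to at most $4\,\mathrm{OPT}$. ∎

### 5.2 Tightness

The instance in Theorem 4.2 is nested. Hence Theorem 5.1 is optimal in every norm up to a factor $O(\kappa(X)\log d)$, which completes the proof of (1.2). For specific norms, Lemma 4.3 often gives lower bounds with no logarithmic loss. These bounds also apply to $\rho_T$ for $T\ge d$.

**Example 5.3** (No norm beats $\sqrt d$). In John's coordinates, apply Lemma 4.4 with $U=I$ and $D=I/d$. This gives $\sum_k\sigma_k\ge\sum_{k=1}^d\sqrt{k/d}\ge2d/3$. Since $\mathbb E\|G\|\le\sqrt d$, Lemma 4.3 gives $\rho\gtrsim\sqrt d$.

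**Example 5.4** (Schatten norms with $p\ge2$). Take $U=I$, and let the measurements be the $n^2$ matrix entries. Each has dual norm one, and each $\sigma_k$ equals one. Since $\mathbb E\|G\|\le2n^{1/2+1/p}$, we get $\rho\gtrsim n^{3/2-1/p}$. This matches the bound on $\gamma$ in Example 3.3.

## 6 Further extensions

### 6.1 Chasing convex functions

Here round $t$ presents a convex loss $f_t:\mathbb R^d\to[0,\infty)$. The player sees it, chooses $x_t$, and pays $f_t(x_t)+\|x_t-x_{t-1}\|$. Our bounds transfer through the standard reductions [7, 17].

**Theorem 6.1** (Smoothed online convex optimization). *For every $X$ and $T\ge d$, the optimal competitive ratio over $T$ convex losses is $O(\gamma(X)\sqrt{\log T})$ and $\Omega(\gamma(X)/\log^{3/2}d)$.*

*Proof.* Let $X'$ be $\mathbb R^d\times\mathbb R$ with norm $\|x\|+|z|$. Its dual ball is $B_*\times[-1,1]$. If $\Sigma$ is admissible for $X$, then $2\,\mathrm{diag}(\Sigma,1)$ is admissible for $X'$. Hence $\gamma(X')\le\sqrt2(\gamma+1)\le3\gamma$.

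Replace each $f_t$ by two requests in $X'$: its epigraph, followed by $\mathbb R^d\times\{0\}$. This at most doubles the offline optimum. Run the algorithm of Theorem 4.1, and play $x_t$ when it answers the epigraph with $(x_t,z_t)$. Its horizontal movement covers our movement. Its vertical movement covers our loss, since $f_t(x_t)\le z_t$.

For the lower bound, give a function-chasing algorithm the losses $f_t=2\,\mathrm{dist}(\cdot,K_t)$. Replacing each of its points by a nearest point of $K_t$ yields a feasible path, whose length is at most the algorithm's total cost. The offline optimum for the losses is at most that for the sets. Theorem 4.2 therefore applies. ∎

### 6.2 Norms of bounded cotype

The constant $\gamma$ can also be bounded without exhibiting a covariance. For $r\ge2$, the *Gaussian cotype-$r$ constant* $C_r(X)$ is the least $C$ such that

$$
\Big(\sum_i\|x_i\|^r\Big)^{1/r}\le C\,\Big(\mathbb E\Big\|\sum_ig_ix_i\Big\|^2\Big)^{1/2}
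$$

for all finite sequences $x_i\in X$, where the $g_i$ are independent standard Gaussians.

**Theorem 6.2** (Cotype bounds the competitive ratio). *For every $X$ and $r\ge2$,*

$$
\gamma(X)\lesssim C_r(X)\,d^{1-1/r}\log^{3/2}d.
$$

*Proof.* Take $U$ and $v_k$ from the proof of Theorem 4.2. Apply Gram–Schmidt to the vectors $U^\top v_k$, completing the basis at indices where $\sigma_k=0$. This gives an orthonormal basis $e_1,\dots,e_d$ with $\sigma_k=\langle v_k,Ue_k\rangle\le\|Ue_k\|$. By Hölder's inequality, the definition of cotype, and (4.1),

$$
\sum_k\sigma_k\le d^{1-1/r}C_r(X)\big(\mathbb E\|UG\|^2\big)^{1/2}\le d^{1-1/r}C_r(X)\,\kappa(X).
$$

Comparing with (4.2) proves the claim. ∎

Subspaces of $L_1$ have $C_2=O(1)$ [5]. Together with Theorem 4.1 and Example 5.3, this shows that their ratio over polynomial horizons is $\widetilde\Theta(\sqrt d)$. The class contains every norm of the form $\sum_i|A_ix|$, including group-lasso and fused-lasso switching costs.

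### 6.3 Using non-Gaussian smoothing

For particular norms, a different distribution improves the dependence on $T$.

**Theorem 6.3** (Longer horizons in $\ell_p$). *For $2\le p<\infty$,*

$$
\rho_T(\ell_p^d)\lesssim d^{1-1/p}(\log2T)^{1/p}.
$$

For fixed $p$, this is $o(d)$ whenever $T=e^{o(d)}$. Comparison with the Euclidean norm gives $o(d)$ only when $\log T=o(d^{2/p})$.

*Proof.* Let $q=p/(p-1)\in(1,2]$. Let $\zeta$ have independent coordinates with density proportional to $e^{-|t|^q/q}$, so that $\mathbb E|\zeta_i|^q=1$. Use $\theta:=\zeta/(2d^{1/q})$ in (3.2). Then $\mathbb E\|\theta\|_q\le1/2$, so again $Z\ge1/2$.

Put $\xi_i:=\mathrm{sign}(\zeta_i)|\zeta_i|^{q-1}$. Integration by parts now yields (3.3) with $\gamma$ replaced by $d^{1/q}$ and $G$ replaced by $\xi$. It remains to bound the expected maximum.

Young's inequality gives $|\lambda\xi_i|\le|\zeta_i|^q/8+2|\lambda|^q$. Also, $\mathbb Ee^{|\zeta_i|^q/8}=(1-q/8)^{-1/q}\le4/3$. Hence

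$$
\mathbb Ee^{|\lambda\xi_i|}\le\tfrac43\,e^{2|\lambda|^q}.
$$

For $|\lambda|\ge1$, this is at most $e^{10|\lambda|^q}$. For $|\lambda|\le1$, symmetry gives

$$
\mathbb Ee^{\lambda\xi_i}\le1+\lambda^2\,\mathbb Ee^{|\xi_i|}\le e^{10|\lambda|^q}.
$$

By independence, $\mathbb Ee^{\lambda\langle v,\xi\rangle}\le e^{10|\lambda|^q}$ whenever $\|v\|_q\le1$. Therefore

$$
\mathbb E\max_{t\le T}|\langle v_t,\xi\rangle|\le\inf_{\lambda>0}\frac{\log2T+10\lambda^q}\lambda\le11(\log2T)^{1/p}.
$$

The argument of §4.1 now applies unchanged. ∎
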